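# How Much Must Symbolic SOS Branch? Undecidability and a Gap over Integer Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symbolic SOS format of Voogd et al. equips a language with a correct and complete symbolic semantics, but this semantics can give a program with $n$ operators $2^n$ successors in a single step. We determine how far this can be improved for languages with finitely many (at least two) integer variables, polynomial expressions, and finitely many compound constructs, whose guards are either trivial or freely chosen by the programmer. Each such language has an optimal symbolic semantics; let $B(n)$ be its branching. It is undecidable whether $B$ is bounded or is $2^{n-o(n)}$. For every $m\ge4$, $B$ can grow like the inverse of the $m$-th level of the Ackermann hierarchy. Our main result is that nothing slower occurs: an unbounded $B$ is at least the inverse of one fixed level, which is linear in the number of variables. Hence, if such a language can be executed symbolically with inverse-Ackermann branching, then it can be executed with constant branching.

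## 1 Introduction

Symbolic execution runs a program on unknown inputs and forks when the next step depends on them [9]. A symbolic semantics should be *correct* and *complete*: its paths should describe exactly the concrete executions [2]. Voogd, Johnsen, Kløvstad, Rot and Silva [17] showed that both properties can be obtained from a rule format, *symbolic SOS*. One specification in this format generates a concrete semantics together with a correct and complete symbolic one.

The generated semantics forks on the guards of all subprograms, whether or not they affect the current step. Its authors observe that many of these forks may lead to the same continuation. A hand-written semantics for a while language, by comparison, forks at most two ways. This raises a question: *how much of the branching is due to the construction, and how much is forced by the language?*

We answer this question for the data used in the running example of [17], namely integers with $+$, $-$ and $*$. Throughout, there are $d\ge2$ variables and finitely many constructs of positive arity. A construct either has the trivial guard or accepts any guard, as `if` and `while` do. The size of a program is its number of operators. Our lower bounds hold for every complete symbolic semantics, including those that are not given by rules and those that are not computable.

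*Contributions.* In this setting we prove the following.

1. Merging equal successors gives a correct and complete semantics whose worst-case branching $B(n)$ is the least possible (Theorem 1).
2. With eight variables, it is undecidable whether $B$ is bounded or is $2^{n-o(n)}$ (Theorem 2). The exponent in the construction of [17] is therefore optimal in general, and no algorithm recognizes the languages for which it can be improved.
3. For every $m\ge4$, there is a language with $m+3$ variables for which $B$ is eventually within $2$ of $\alpha_m$, the inverse of the $m$-th Ackermann level (Theorem 3).
4. If $B$ is unbounded, then $B(n)\ge\alpha_{12d+43}(n)$ for all large $n$ (Theorem 4).

The last item is the main result. Together with the third, it shows that the slowest unbounded branching with $d$ variables lies at level $\Theta(d)$.

## 2 Overview

We begin with a case where most of the derived branching is unnecessary.

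**Example 1 (Redundant Forks in While).** Consider a sequence of $n$ conditionals, the $i$-th of which is
$$\mathtt{if}\ b_i\ \mathtt{then}\ \mathtt y:=0\ \mathtt{else}\ \mathtt y:=1 .$$
A symbolic SOS rule for sequencing has a premise for each of its two arguments, and the derived semantics conjoins the path conditions of all premises. The first step therefore splits on every $b_i$. For suitable guards it has $2^n$ satisfiable successors, although only $b_1$ affects the result.

To compare the derived semantics with its competitors, we allow a *symbolic semantics* to be any transition relation $\rightsquigarrow$ on triples $(p,\sigma,\varphi)$. Here $p$ is a program or the termination symbol $\checkmark$. The symbolic state $\sigma$ assigns an expression to each variable, and $\varphi$ is a condition on initial states. We write $s\bullet\sigma$ for the concrete state obtained by evaluating $\sigma$ in the state $s$. The next two notions are those of [2, 17].

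**Correctness.** Whenever $(p_0,\mathrm{id},\top)\rightsquigarrow(p_1,\sigma_1,\varphi_1)\rightsquigarrow\dots\rightsquigarrow(p_k,\sigma_k,\varphi_k)$ and $s\models\varphi_k$, the sequence $(p_0,s),(p_1,s\bullet\sigma_1),\dots,(p_k,s\bullet\sigma_k)$ is a concrete execution.

**Completeness.** Every finite concrete execution from $(p_0,s)$ arises in this way from a path whose conditions all hold in $s$.

The *branching* of $\rightsquigarrow$ at size $n$ is the supremum, over configurations whose program has at most $n$ operators, of the number of successors with a satisfiable path condition.

**Question:** *What is the least branching of a correct and complete symbolic semantics for a given language?*

All premises of a symbolic SOS rule receive the same input state. A step is thus determined by one bit for each operator, the truth value of its guard. Section 4 shows that the least branching is the number of different results these bits can produce.

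Rules can also compute with the outputs of their premises. Section 5 uses this to run a counter machine along the syntax tree, which yields both undecidability and very slow growth.

Section 6 shows how slow the growth can be. The natural approach is to run $k$ choices of bits side by side and use Hilbert's basis theorem to bound the smallest program on which all $k$ results differ. This takes a space whose dimension grows with $k$, so the level of the resulting bound grows with $k$ too. We instead build the program from $k$ blocks and find each block in a space of *fixed* dimension.

## 3 Preliminaries

Fix a set $\mathrm{Var}$ of $d\ge2$ variables, among them $\mathtt x$ and $\mathtt y$. Concrete states are maps $\mathrm{Var}\to\mathbb Z$. Expressions are built from variables and integers with $+,-,*$. Boolean expressions are built from $<$ and $=$ with the usual connectives. In symbolic states we identify expressions that denote the same polynomial.

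We recall the format of [17]. Each operator $f$ has an arity $r$ and a guard $b$. For every $W\subseteq\{1,\dots,r\}$ it has two rules, one with trigger $b$ and one with trigger $\neg b$, of the form
$$\frac{\{(\mathsf x_i,\mathsf a)\to(\mathsf y_i,\mathsf b_i)\}_{i\in W}\qquad\{(\mathsf x_i,\mathsf a)\to(\checkmark,\mathsf b_i)\}_{i\notin W}\qquad\text{trigger}}{(f(\mathsf x_1,\dots,\mathsf x_r),\mathsf a)\to(t,\mathsf c)}.$$
The premises indexed by $W$ are the non-terminating ones. The *target* $t$ is either $\checkmark$ or a term over $\mathsf x_1,\dots,\mathsf x_r$ and the $\mathsf y_i$ with $i\in W$. The *output* $\mathsf c$ assigns to each variable an expression in the values that $\mathsf a,\mathsf b_1,\dots,\mathsf b_r$ give to the variables.

The concrete semantics applies the rule whose trigger holds in the input state. Programs are closed terms without $\checkmark$. The size $|p|$ is the number of operator occurrences, or *positions*, of $p$.

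As in [17], a guard is part of its operator. The following definition describes families of operators, such as $\mathtt{if}\ b$, that differ only in the guard.

**Definition 1 (Language).** A *language* is a symbolic SOS specification over the above data that is generated by countably many *constructs*, only finitely many of which have positive arity. There are two kinds of construct.

- A *plain* construct is a single operator with guard $\top$. Its targets contain only plain operators.
- A *guarded* construct $f$ has an operator $f_b$ with guard $b$ for every Boolean expression $b$. The rules of $f_b$ are instances of one template. Its outputs do not depend on $b$, and every guarded operator in its targets has guard $b$.

A language is *finite* if it has finitely many constructs.

While, over finitely many variables, is a language. Its guarded constructs are `if` and `while`, and its assignments are plain constants. A rule with trigger $\neg\top$ never applies, so for plain constructs we take it to have the same conclusion as the rule with trigger $\top$.

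The Ackermann levels are $A_0(x)=x+1$ and $A_{m+1}(x)=A_m^{x+1}(1)$, where exponents denote iteration. Put
$$\alpha_m(n)=\min\{x: A_m(x)\ge n\},\qquad \alpha(n)=\min\{x:A_x(x)\ge n\}.$$
Thus $\alpha_3$ grows like $\log$, $\alpha_4$ grows like $\log^*$, and $\alpha=o(\alpha_m)$ for each $m$.

A function has *level* $j$ if a fixed iterate of $A_j$ bounds it. We use the following standard facts for $j\ge3$.

- Level $j$ contains polynomials and exponentials and is closed under sums and composition.
- If $g$ has level $j$, then $k\mapsto g^k(c)$ has level $j+1$, and $g$ is eventually below $A_{j+1}$.
- Functions in the class $\mathfrak F_j$ of the fast-growing hierarchy [11] have level $j+1$.

## 4 Optimal Branching

We first express the least branching as a property of the rules.

**Definition 2 (Resolutions and Outcomes).** A *resolution* of $p$ is a map $\rho$ from the positions of $p$ to $\{0,1\}$. Evaluate $p$ bottom-up with input $\mathsf a=\mathrm{id}$. At each position, use the rule for the guard if the bit is $1$ and the rule for its negation otherwise, with $W$ determined by the results of the arguments. The resulting pair $\mathrm{out}(p,\rho)=(p',\sigma')$ is an *outcome* of $p$. Put
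$$\mathrm{Out}(p)=\{\mathrm{out}(p,\rho):\rho\text{ a resolution of }p\},\qquad B(n)=\max_{|p|\le n}|\mathrm{Out}(p)|.$$

The semantics of [17] takes a step for each resolution. We take one for each outcome.

**Definition 3 (Merged Semantics).** For $o\in\mathrm{Out}(p)$, let $\chi_o$ be the disjunction, over all $\rho$ with $\mathrm{out}(p,\rho)=o$, of the formula stating that every guard of $p$ has the truth value given by $\rho$. For each $o=(p',\sigma')\in\mathrm{Out}(p)$, the *merged semantics* has the transition
$$(p,\sigma,\varphi)\rightsquigarrow(p',\ \sigma'[\sigma],\ \varphi\wedge\chi_o[\sigma]),$$
where $[\sigma]$ denotes substitution by $\sigma$.

**Theorem 1 (Optimality).** *For every language (Definition 1), the merged semantics is correct and complete and has branching at most $B(n)$. Every complete symbolic semantics has branching at least $B(n)$, already at some initial configuration.*

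**Example 2 (Optimal Branching of While).** The outcome of a While program depends only on the bit at its leftmost operator other than sequencing. Hence $B(n)\le2$, and the merged semantics removes the redundant forks of Example 1.

## 5 Languages That Must Branch

Both of our examples come from one scheme. Its variables are a tuple $\bar c$ of *counters*, a variable $\mathtt z$ that becomes zero when a test fails, and a variable $\mathtt y$ that records choices.

**Definition 4 (Counter Language).** A *counter language* has one plain constant $\mathtt{start}$. It terminates with $\bar c$ set to fixed integers, $\mathtt z=1$ and $\mathtt y=0$.

The other constructs are unary and finite in number. Each has a polynomial *test* $g(\bar c)$, a polynomial *update* $u(\bar c)$ and a *mode*. Each of its rules terminates with the output
$$\bar c\mapsto u(\bar c),\qquad \mathtt z\mapsto g(\bar c)*\mathtt z,\qquad \mathtt y\mapsto g(\bar c)*\mathtt y',$$
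where the right-hand sides are evaluated in the output of the premise and $\mathtt y'$ is as follows.

| mode | construct | $\mathtt y'$ for bit $1$ | $\mathtt y'$ for bit $0$ |
|---|---|---|---|
| keep | plain | $\mathtt y$ | $\mathtt y$ |
| clear | plain | $0$ | $0$ |
| count | guarded | $\mathtt y+\mathtt z$ | $\mathtt y$ |
| double | guarded | $2\mathtt y+\mathtt z$ | $2\mathtt y$ |

A program is then a sequence of constructs applied to $\mathtt{start}$, and we read it from the inside out. The counters do not depend on the resolution. Call the program *live* if every test along it evaluates to a nonzero integer.

**Lemma 1 (Counting Outcomes).** *In a counter language, a program that is not live has one outcome. For a live program, consider the constructs after the last one of mode clear, or all constructs if there is none. If $j$ of them have mode count and none has mode double, there are $j+1$ outcomes. If $j$ have mode double and none has mode count, there are $2^j$ outcomes.*

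A test can require a counter to be positive, but it cannot require an unbounded counter to be zero. In the next theorem, a false claim that a counter is zero is therefore allowed and is charged to a budget. The budget can grow forever only if the simulated machine runs forever.

**Theorem 2 (Constant or Almost Maximal).** *From a deterministic two-counter machine $M$ one can compute a finite language with eight variables that has the following properties. If $M$ halts from zero counters after $T$ steps, then $\max_nB(n)=2^{T^3}$. If $M$ does not halt, then $B(n)\ge2^{\,n-O(n^{2/3})}$.*

By Theorem 1 and the undecidability of halting, we obtain the following.

**Corollary 1.** *It is undecidable whether a finite language with eight variables has a correct and complete symbolic semantics of bounded branching. The same holds for polynomial branching, and for branching $O(c^n)$ for some $c<2$. In the bounded case, no computable function of the specification bounds the optimal constant.*

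At the other extreme, a language can make each additional successor very expensive.

**Theorem 3 (Slow Branching).** *For every $m\ge4$ there is a finite language with $m+3$ variables such that $\alpha_m(n)\le B(n)\le\alpha_m(n)+2$ for all sufficiently large $n$.*

## 6 The Gap

Theorem 3 reaches every fixed level. One might expect that a single language could diagonalize over the levels and have branching $\Theta(\alpha(n))$. This is impossible.

**Theorem 4 (Gap).** *For every language (Definition 1) with $d$ variables, either $B$ is bounded, or $B(n)\ge\alpha_{12d+43}(n)$ for all sufficiently large $n$.*

**Corollary 2.** *If a language has a complete symbolic semantics of branching $O(\alpha(n))$, then its merged semantics has bounded branching.*

The corollary follows from Theorems 1 and 4, since $\alpha=o(\alpha_m)$ for every $m$. The rest of this section develops the proof of Theorem 4.

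*Polynomial values.* Let $K$ be the algebraic closure of the field $\mathbb Q(\mathrm{Var})$, and put $e=d+3$. We encode outcomes, including their continuations, as points of $K^e$.

**Lemma 2 (Encoding).** *For each language there are a number $\Delta\ge2$ bounding all arities and values $\mathrm{val}(p,\rho)\in K^e$ with the following properties.*

1. *For each fixed $p$, two resolutions give the same value exactly when they give the same outcome.*
2. *The value at a position is obtained from the values of its arguments by a polynomial map of degree at most $\Delta$. This map depends only on the operator and the bit at that position.*

A *context* is a program with exactly one hole. A context with $n$ operators, together with a resolution of them, induces a polynomial map $K^e\to K^e$ of degree at most $\Delta^n$.

The next lemma is an auxiliary tool in the style of [1, 13, 15]. It shortens a term while keeping a polynomial nonzero. Constants have height $1$.

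**Lemma 3 (Short Witnesses).** *There is a function $L_E(D)$, computable in $E$ and $D$, and monotone of level $E+3$ for each fixed $E\ge1$, with the following property. Consider any family of polynomial operations on $K^E$ and a polynomial $Q$ on $K^E$, all of degree at most $D$, where $D\ge2$. If $Q$ is nonzero at the value of some closed term, then it is nonzero at the value of a closed term of height at most $L_E(D)$.*

A direct application gives a counterpart to Corollary 1.

**Proposition 1 (Fixed Bounds).** *Given a finite language and a number $k$, it is decidable whether $B(n)\le k$ for all $n$.*

That application uses dimension $(k+1)e$. To keep the dimension fixed, we need many resolutions that can be compared two at a time in a uniform way.

*Combs.* Let $v_1,\dots,v_N$ be positions of a program $p$, each a proper descendant of the next, and let $\tau_1,\dots,\tau_N$ be resolutions of $p$. We use the following notation.

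- $x_i^a$ is the value of the subprogram at $v_a$ under $\tau_i$.
- $T_i^{a,b}$, for $a<b$, is the map induced under $\tau_i$ by the context between $v_a$ and $v_b$.
- $T_i^{a,\infty}$ is the map induced under $\tau_i$ by the whole context above $v_a$.

Thus $T_i^{a,b}(x_i^a)=x_i^b$ and $T_i^{b,c}\circ T_i^{a,b}=T_i^{a,c}$. For $a<j$, define the pair
$$\pi(a,i,i';j)=\big(T_i^{a,j}(x_{i'}^a),\ x_{i'}^j\big).$$
Its two components both follow $\tau_{i'}$ up to $v_a$. From there to $v_j$, the first follows $\tau_i$ and the second continues with $\tau_{i'}$.

Two maps $(F,F')$ *separate* a pair $(y,y')$ if $F(y)\ne F'(y')$. A single map applied to a pair acts on both components.

**Definition 5 (Comb).** The above data, together with an orientation *low* or *high*, form a *comb of length $N$* if for all $a<i<i'<b$,
$$(T_h^{b,\infty},T_h^{b,\infty})\ \text{ separates }\ \pi(a,i,i';b).$$
Here $h=i$ in a low comb and $h=i'$ in a high comb.

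Keeping only a subset of the indices gives a *subcomb*, which is again a comb.

**Lemma 4 (Long Combs).** *If $B$ is unbounded, there are combs of every length.*

A comb determines pairs of four *types*, with $h$ as in Definition 5.

| type | pair | indices |
|---|---|---|
| 1 | $(x_i^j,x_i^j)$ | $j<i$ |
| 2 | $\pi(a,i,i';j)$ | $a<i<j<i'$ |
| 3 | $\pi(a,i,i';j)$ | $a<i<i'<j$ |
| 4 | $T_h^{b,j}\,\pi(a,i,i';b)$ | $a<i<i'<b<j$ |

Ramsey's theorem and Noetherianity allow us to make any finite number of conditions on these pairs hold together.

**Lemma 5 (Generic Combs).** *If there are combs of every length, then there is a class $\mathcal K$ of combs, containing combs of every length, with the following property. Let $O_1,\dots,O_r\subseteq K^{2e}$ be Zariski-open sets and $t_1,\dots,t_r$ types. Suppose that each $O_l$ contains some pair of type $t_l$ from some comb in $\mathcal K$. Then $\mathcal K$ has a comb of length $8$ such that each $O_l$ contains all its pairs of type $t_l$.*

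Fix such a class. We build a program with many outcomes from the root downwards, maintaining the following invariant.

**Definition 6 (Pattern).** A *$k$-pattern* is a context with $k+1$ resolutions, inducing maps $P,R_1,\dots,R_k$, such that:

1. $(R_l,R_{l'})$ separates some pair of type 1, for all $l\ne l'$;
2. $(P,R_l)$ separates some pair of type 2, for all $l$;
3. $(P,P)$ separates some pair of type 3 and some pair of type 4.

All these pairs come from combs in $\mathcal K$, but not necessarily from the same comb.

The maps $R_l$ will produce the distinct outcomes. The map $P$ is used to add one more.

**Lemma 6 (Extending a Pattern).** *Let $E=12e+2$. A $0$-pattern exists. If there is a $k$-pattern with $n$ operators, then there is a $(k+1)$-pattern with at most*
$$n+\Delta^{L_E\left((k+2)^2\Delta^{n+1}\right)}$$
*operators.*

The dimension $E$ does not depend on $k$. The number of conditions to be maintained affects only a degree. Iterating Lemma 6 therefore raises the level by just one, and this gives Theorem 4.

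## 7 Related Work

Voogd et al. [17] derive symbolic SOS from stateful SOS [7] and prove correctness and completeness in the sense of De Boer and Bonsangue [2]. They bound neither the necessary branching nor the possible savings. Merging equal symbolic values under a disjunction of conditions is an established technique, used for instance in MultiSE [16]. Definition 3 applies it to one step. Klin and Nachyła [10] prove undecidability results for rule formats beyond GSOS, where even the existence of a model is in question. In Theorem 2 the models always exist, and every program terminates in one step.

The function $B$ is an instance of *valuedness*, the number of outputs that a nondeterministic machine can produce on one input. Finite valuedness is decidable for finite transducers (Weber [18]) and for copyless streaming string transducers (Filiot et al. [5]). Their criteria use runs that wait, switch once, and then continue in a common way. Our patterns borrow this shape, but their blocks are not loops and may grow from one to the next.

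For the related notion of ambiguity, finite tree automata have polynomial or exponential growth; see Gallot, Lhote and Nguyễn [6]. Context-free languages, in contrast, can have unbounded ambiguity below any given computable, nondecreasing, unbounded function (Wich [19]). Theorems 3 and 4 show a third behavior: arbitrarily high primitive recursive levels occur, and there is a gap below them all. We know of no earlier such gap for machines with polynomial updates.

Several of our tools are inherited. Benedikt, Duff, Sharad and Worrell [1] bound the shortest nonzero input of a polynomial word automaton, and they simulate reset counters by multiplying a register by a test. We use that device in Definition 4. Lemma 3 combines their approach with the polynomial invariants for trees of Seidl, Maneth and Kemper [15] and with component counting as in Novikov and Yakovenko [13]. The budget in Theorem 2 adapts the undecidability proofs for reset nets and lossy counter machines [3, 12]. The counters in Theorem 3 compute an inverse Ackermann level weakly, following an idea used by Schnoebelen [14].

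## 8 Discussion

Three features of the setting affect how the results should be read.

- **Expressions.** Symbolic states are polynomials, as in While. With conditional expressions, different states could be merged into one successor, and the lower bounds would no longer apply. The case distinction would move into the expressions.
- **Size.** Guards count as parts of operators. To force $k$ successors from a program of size $n$, Theorem 1 uses guards with $O(k)$ atoms each. The exponential bound of Theorem 2 thus concerns the number of operators, not the length of the program text.
- **Cost.** We count successors only. We make no claim about the cost of computing or solving the merged path conditions.

A symbolic executor could always split one concrete step into several binary forks. This does not reduce the number of paths: the proof of Theorem 1 still applies to the configurations reached once that concrete step is finished.

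Voogd et al. raise the problem of finding necessary conditions for rule formats. For finite languages, and with a branching requirement added, our results give a precise answer. For each fixed $k$, the existence of a correct and complete semantics with at most $k$ successors is decidable (Theorem 1 and Proposition 1). If $k$ is left unspecified, no decidable condition on specifications is both necessary and sufficient (Corollary 1).

## 9 Conclusion

For languages over integer polynomials with freely chosen guards, the symbolic semantics of [17] can always be made optimal in its worst-case branching. The optimum may be constant or $2^{n-o(n)}$, and these two cases cannot be told apart algorithmically. When the optimum is unbounded, it can be as small as the inverse of any fixed Ackermann level, but it cannot be as small as the inverse Ackermann function.

Two questions remain. For $d\ge7$ variables, the level of the slowest growth lies between $d-3$ and $12d+43$, and we do not know its exact value. Also, our slow examples multiply premise outputs, so a wider gap may hold for rules that only copy them.

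## A Proofs

We use Ramsey's theorem, the descending chain condition for Zariski-closed sets, and the following two published bounds.

**Bézout inequality** [8, Proposition 2.3]. Over an algebraically closed field $K$, a subset of $K^E$ defined by polynomials of degree at most $\delta\ge1$ has at most $\delta^E$ irreducible components.

**Length of bad sequences** [4, Theorem 3.2 and Proposition 5.2]. Let $\gamma\ge1$, and let $f\in\mathfrak F_\gamma$ be monotone with $f(x)\ge\max(1,x)$. Consider sequences $\nu_0,\nu_1,\dots$ in $\mathbb N^r$ such that all entries of $\nu_i$ are below $f(i+t)$ and there are no $i<j$ with $\nu_i\le\nu_j$ componentwise. Their length is bounded by a function of $t$ in $\mathfrak F_{\gamma+r-1}$.

### A.1 Proof of Theorem 1

For a state $s$, let $\rho_s$ assign to each position of $p$ the truth value of its guard in $s$. All premises of a rule have the same input as its conclusion. Induction on $p$ therefore gives
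$$\mathrm{out}(p,\rho_s)=(p',\sigma')\quad\Longrightarrow\quad(p,s)\to(p',s\bullet\sigma').\tag{1}$$

*The merged semantics.* A state $s$ satisfies $\chi_o[\sigma]$ exactly when $s\bullet\sigma$ satisfies $\chi_o$, that is, when $o=\mathrm{out}(p,\rho_{s\bullet\sigma})$. So if $s\models\varphi$, exactly one outcome gives a successor of $(p,\sigma,\varphi)$ whose condition holds in $s$. Since $s\bullet\sigma'[\sigma]=(s\bullet\sigma)\bullet\sigma'$, implication (1) shows that this successor describes the concrete step from $(p,s\bullet\sigma)$. Path conditions only get stronger along a path, so correctness and completeness follow by induction on its length. There are at most $|\mathrm{Out}(p)|$ successors.

*The lower bound.* Let $k=B(n)$. Choose $p$ with $|p|\le n$ and resolutions $\rho_1,\dots,\rho_k$ with distinct outcomes. For $j\ge1$, let $\gamma_j$ be the formula
$$j*\mathtt y<\mathtt x\ \wedge\ \mathtt x<(j+1)*\mathtt y .$$
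These formulas define disjoint sets of states. Each set contains integer cubes of arbitrarily large side, so no nonzero polynomial vanishes on it.

Number the positions of $p$ from $1$. Obtain $\hat p$ by giving each guarded position $v$ the new guard
$$\gamma_{k+v}\ \vee\bigvee_{j:\,\rho_j(v)=1}\gamma_j .$$
The new guards are pairwise inequivalent. By Definition 1, replacing each new guard by the old one maps $\mathrm{out}(\hat p,\rho)$ to $\mathrm{out}(p,\rho)$. Hence the outcomes $(p_j,\sigma_j)=\mathrm{out}(\hat p,\rho_j)$ are distinct.

If $s\models\gamma_j$ with $j\le k$, then $\rho_s$ agrees with $\rho_j$ at all guarded positions of $\hat p$. The other bits have no effect, so (1) gives $(\hat p,s)\to(p_j,s\bullet\sigma_j)$.

Take any complete semantics. We may assume that $(\hat p,\mathrm{id},\top)$ has finitely many satisfiable successors. Suppose that for some $j$, none of them has program $p_j$ and state $\sigma_j$. For each one with program $p_j$ and state $\sigma$, pick a nonzero component of $\sigma-\sigma_j$. By completeness, the product of these polynomials vanishes at every state satisfying $\gamma_j$. This is impossible. So all $k$ outcomes occur among the satisfiable successors. ∎

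### A.2 Proof of Lemma 1

Every program terminates, and the outputs for $\bar c$ and $\mathtt z$ do not depend on the resolution. The output for $\mathtt z$ is the product of the tests, so it is nonzero exactly when the program is live.

By induction, the output for $\mathtt y$ is $r$ times the output for $\mathtt z$, where $r$ is the following integer. It starts at $0$, and at a position with bit $\beta$ the four modes replace it by $r$, $0$, $r+\beta$ and $2r+\beta$, respectively. In the two cases of the lemma, $r$ ranges over $\{0,\dots,j\}$ and over $\{0,\dots,2^j-1\}$. If the program is not live, both outputs are $0$. ∎

### A.3 Proof of Theorem 2

Let $M$ have states $1,\dots,N_M$, with initial state $1$. Each non-halting state has either one increment transition, or a decrement transition and a zero transition on the same counter.

We define a counter language with counters $q,c_1,c_2,r,u,w$. Initially $q=1$ and the others are $0$. With $\mathtt y$ and $\mathtt z$, this makes eight variables.

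Each transition of $M$ from $q_0$ to $q_1$ gives a construct of mode keep. Its test is $r\prod_{q'\ne q_0}(q-q')$, where $q'$ ranges over states, multiplied by $c_j$ if the transition decrements $c_j$. Its update sets $q:=q_1$ and $r:=r-1$, and simultaneously does the following.

| transition | update |
|---|---|
| increment $c_j$ | $c_j:=c_j+1,\quad u:=u+1$ |
| decrement $c_j$ | $c_j:=c_j-1,\quad u:=u+1$ |
| zero on $c_j$ | $c_j:=0,\quad u:=u+1-c_j$ |

There are two more constructs.

- $\mathtt{restart}$ has mode clear and test $1$. It simultaneously sets $q:=1$, $c_1,c_2,u:=0$, $r:=u+1$ and $w:=u^3$.
- $\mathtt{fork}$ has mode double and test $w$. It sets $w:=w-1$.

Along a live program, induction shows that $q$ is a state of $M$, all counters are nonnegative, and $u\ge c_1+c_2$. A transition can be used only when $q=q_0$.

Split a live program into *rounds* at the restarts. A zero transition *cheats* if it is used when $c_j>0$. Within a round, cheating decreases $r+u$ by at least $1$, and nothing else changes $r+u$. A round without cheating follows an initial segment of the run of $M$, and $u$ is the length of that segment.

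Suppose that $M$ halts after $T$ steps. We claim that every round starts with $r+u\le T+1$ and ends with $u\le T$. The first round starts with $r+u=0$. A round without cheating ends with $u\le T$ because the run has only $T$ steps. A round with cheating ends with $u\le r+u\le T$. In either case the next round starts with $r+u\le T+1$, which proves the claim. Thus $w\le T^3$ always, and a round contains at most $T^3$ forks. By Lemma 1, $B(n)\le2^{T^3}$.

Conversely, suppose that $M$ runs for at least $N$ steps. Perform rounds without cheating of lengths $0,1,\dots,N$, each followed by a restart. This gives a live program of size $O(N^2)$ with $w=N^3$. Appending $j\le N^3$ forks gives $2^j$ outcomes.

If $M$ halts, the choice $N=T$ attains $2^{T^3}$. If $M$ does not halt, take $N=\lceil n^{1/3}\rceil$ and fill the remaining $n-O(n^{2/3})$ positions with forks. ∎

### A.4 Proof of Theorem 3

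The counters are $c_0,\dots,c_m$. Initially $c_0=1$ and the others are $0$. The unary constructs are as follows.

- $\mathtt{inc}$ has mode clear and test $1$. It sets $c_0:=c_0+1$ and $c_1,\dots,c_m:=0$.
- For $0\le i<m$, $\mathtt{carry}_i$ has test $c_i(c_i-1)$. It simultaneously sets $c_0:=c_i-1$, $c_1,\dots,c_i:=0$ and $c_{i+1}:=c_{i+1}+1$. Its mode is count if $i=m-1$, and keep otherwise.

Along a live program, all counters are nonnegative, $c_0\ge1$, and $\mathtt{carry}_i$ is used only when $c_i\ge2$. By Lemma 1, a live program has $c_m+1$ outcomes.

*Upper bound.* Define $W_0=c_0$ and $W_{i+1}=A_i^{c_{i+1}}(W_i)$. Initially $W_m=1$, and $\mathtt{inc}$ increases $W_m$ by at most $1$.

No carry increases $W_m$. Indeed, $\mathtt{carry}_0$ preserves $W_1=c_0+c_1$. For $i\ge1$, the value of $W_{i+1}$ after $\mathtt{carry}_i$, in terms of the old counters, is
$$A_i^{c_{i+1}}\big(A_i(c_i-1)\big)=A_i^{c_{i+1}}\big(A_{i-1}^{c_i}(1)\big)\le A_i^{c_{i+1}}\big(A_{i-1}^{c_i}(W_{i-1})\big)=W_{i+1}.$$
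Monotonicity then gives the claim for $W_m$.

So a live program of size at most $n$ has $W_m\le n$. If $c_m\ge1$, then
$$A_m(c_m-1)=A_{m-1}^{c_m}(1)\le W_m\le n .$$
Hence $c_m\le\alpha_m(n)+1$, and $B(n)\le\alpha_m(n)+2$.

*Lower bound.* We prove the following by induction on $i<m$. Suppose that $c_0=A_i(x)$ with $x\ge1$, and that $c_1=\dots=c_i=0$. Then there is a sequence of carries, all with nonzero tests, whose net effect is to set $c_0:=x$ and to increase $c_{i+1}$ by one.

For $i=0$, use $\mathtt{carry}_0$. For $i\ge1$, we have $c_0=A_{i-1}^{x+1}(1)$. Applying the hypothesis $x+1$ times gives $c_0=1$ and $c_i=x+1\ge2$, and $\mathtt{carry}_i$ completes the sequence.

Now let $N=A_m(x)=A_{m-1}^{x+1}(1)$. Apply $\mathtt{inc}$ to $\mathtt{start}$ $N-1$ times, and then use the claim $x+1$ times with $i=m-1$. The resulting program is live and has $c_m=x+1$, so it has $x+2$ outcomes.

Each carry increases $(c_m,\dots,c_1)$ lexicographically, and these counters stay below $N$ because $W_m\le N$. The size of the program is therefore at most $N+N^m$. For large $x$,
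$$N+N^m\le 2^{N+3}-3=A_3(N)\le A_{m-1}(N)=A_m(x+1).$$
For large $n$, take $x=\alpha_m(n)-2$. Then $A_m(x+1)<n$, so $B(n)\ge\alpha_m(n)$. ∎

### A.5 Proof of Lemma 2

Choose an injective numbering $\#$ of the operators and of $\checkmark$, treating $\checkmark$ as a constant. The polynomial $\langle a,b\rangle=(a+b)^2+a$ is injective on $\mathbb N^2$. Hence
$$\mathrm{code}(f(p_1,\dots,p_r))=\langle\#f,\langle\mathrm{code}(p_1),\dots\langle\mathrm{code}(p_r),0\rangle\dots\rangle\rangle$$
is an injective encoding. For $\mathrm{out}(p,\rho)=(p',\sigma')$, put
$$\mathrm{val}(p,\rho)=(\mathrm{code}(p),\ \mathrm{code}(p'),\ t,\ \sigma'),$$
where $t=1$ if $p'=\checkmark$ and $t=0$ otherwise. The $d$ components of $\sigma'$ are polynomials over $\mathbb Z$, hence elements of $K$. The first property is immediate.

Fix an operator, a bit and a set $W$. The corresponding rule gives each coordinate of the value as a polynomial in the values of the arguments. The entries of the input $\mathsf a=\mathrm{id}$ are constants of $K$. Multiply this polynomial map by $\prod_{i\in W}(1-t_i)\prod_{i\notin W}t_i$, where $t_i$ is the third coordinate of argument $i$, and sum over $W$. This gives the required map.

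Changing the guard changes only the constants $\#f$. Since finitely many constructs have positive arity, one number $\Delta$ bounds all degrees and arities. ∎

### A.6 Proof of Lemma 3

Let $L_E(D)$ be the greatest length of a lexicographically strictly decreasing sequence $\nu_0,\nu_1,\dots$ in $\mathbb N^{E+1}$ in which the entries of $\nu_i$ are at most $D^{E(i+1)}$. These sequences form a finitely branching tree with no infinite path. So $L_E(D)$ is finite and computable, and it is monotone in $D$.

Apply the bound on bad sequences with $f(x)=2^{E(x+1)^2}\in\mathfrak F_2$ and $t=D$. It shows that $L_E$ is bounded by a function in $\mathfrak F_{E+2}$. Hence $L_E$ has level $E+3$.

Let $S_h$ be the set of values of closed terms of height at most $h$, with $S_0=\emptyset$. Put $H=L_E(D)$ and suppose that $Q$ vanishes on $S_H$. For $0\le i\le H$, let $V_i$ be the common zero set of all polynomials of degree at most $D^{i+1}$ that vanish on $S_{H-i}$. Then $V_0\supseteq V_1\supseteq\dots\supseteq V_H$, and $Q$ vanishes on $V_0$.

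For $i<H$, each operation $F$ of arity $r$ maps $V_{i+1}^r$ into $V_i$. To see this, let $G$ have degree at most $D^{i+1}$ and vanish on $S_{H-i}$. Then $G\circ F$ has degree at most $D^{i+2}$ and vanishes on $S_{H-i-1}^r$. Fixing all arguments but one, we may extend the range of that argument from $S_{H-i-1}$ to $V_{i+1}$. Doing so for each argument in turn shows that $G\circ F$ vanishes on $V_{i+1}^r$.

If $V_i=V_{i+1}$ for some $i$, this set is closed under all operations, including the constants. It then contains the values of all closed terms, so $Q$ vanishes on all of them. This contradicts the hypothesis. Hence the chain is strictly decreasing.

Let $\nu_i$ list the numbers of irreducible components of $V_i$ of dimension $E,E-1,\dots,0$. By the Bézout inequality, its entries are at most $D^{E(i+1)}$.

Consider the largest dimension in which $V_i$ and $V_{i+1}$ have different sets of components. A component of $V_{i+1}$ of that dimension lies in a component of $V_i$. The latter cannot have higher dimension, since it would then also be a component of $V_{i+1}$. So the two coincide. In that dimension, $V_{i+1}$ therefore has strictly fewer components, and $\nu_{i+1}$ is lexicographically smaller than $\nu_i$.

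The sequence $\nu_0,\dots,\nu_H$ has length $H+1$, contrary to the definition of $H$. ∎

### A.7 Proof of Proposition 1

Label each position with $k+1$ bits and evaluate the $k+1$ resolutions in parallel. By Lemma 2, this gives polynomial operations on $K^{(k+1)e}$, and $\Delta$ is computable from the language.

Suppose that some program has $k+1$ distinct outcomes. For each two of the corresponding values, choose a coordinate where they differ, and let $Q$ be the product of these differences. Lemma 3 gives a computable bound on the height of a program with $k+1$ outcomes.

As in A.1, making the guards pairwise distinct cannot decrease the number of outcomes, and the choice of distinct guards is then immaterial. It thus suffices to compute $\mathrm{Out}(p)$ for finitely many programs. ∎

### A.8 Proof of Lemma 4

Take a program $p$ with at least $2^M$ outcomes, where $M$ is large. Order its positions in post-order, so that every subtree is an interval.

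*Marking positions.* We choose a reference resolution $\omega$ one bit at a time, in this order. Let $O_t$ be the set of outcomes of resolutions that agree with $\omega$ on the first $t$ positions. Choose the $t$-th bit so that $|O_t|\ge|O_{t-1}|/2$, and *mark* that position if $O_t\ne O_{t-1}$. The last set is a singleton, so there are at least $M$ marks.

For each marked position $w$ there is a resolution $\tau_w$ with the following property.

> $(\ast)$ The resolution $\tau_w$ agrees with $\omega$ before $w$. Its outcome differs from that of every resolution that agrees with $\omega$ up to and including $w$.

*Choosing a path.* Let $\mu(v)$ be the number of marks in the subtree at $v$. Descend from the root to a leaf, always moving to a child with the largest $\mu$. Along each edge, $\mu+1$ decreases by a factor of at most $\Delta$, and at the leaf it is at most $2$. So for large $M$, at least $2N$ edges strictly decrease $\mu$.

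For each such edge, choose a mark that is in the subtree of the parent but not in that of the child. This mark comes either before or after the whole subtree of the child. Keep $N$ edges of the same kind. Let $v_1,\dots,v_N$ be their lower ends, from the bottom up, and let $w_1,\dots,w_N$ be their marks. Put $\tau_i=\tau_{w_i}$. The mark $w_i$ lies in the subtree at $v_j$ exactly when $j>i$.

*Checking the comb condition.* Fix $a<i<i'<b$ and $h\in\{i,i'\}$. The two components of $T_h^{b,\infty}\pi(a,i,i';b)$ are the values of $p$ under the following resolutions.

| | subtree at $v_a$ | rest of subtree at $v_b$ | elsewhere |
|---|---|---|---|
| $\rho$ | $\tau_{i'}$ | $\tau_i$ | $\tau_h$ |
| $\rho'$ | $\tau_{i'}$ | $\tau_{i'}$ | $\tau_h$ |

Both $w_i$ and $w_{i'}$ lie in the middle region.

Suppose first that the marks come after their subtrees. Then the subtree at $v_a$ precedes $w_i$, and $w_i$ precedes $w_{i'}$. Take $h=i$. On the subtree at $v_a$, both $\tau_i$ and $\tau_{i'}$ agree with $\omega$, so $\rho=\tau_i$. The resolution $\rho'$ agrees with $\omega$ before $w_i$, because both $\tau_i$ and $\tau_{i'}$ do. It also agrees with $\omega$ at $w_i$, where it follows $\tau_{i'}$. By $(\ast)$ for $w_i$, the outcomes differ. We have a low comb.

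Suppose instead that the marks come before their subtrees. Then $w_{i'}$ precedes $w_i$. Take $h=i'$, so that $\rho'=\tau_{i'}$. The resolution $\rho$ agrees with $\omega$ before $w_{i'}$, because both $\tau_i$ and $\tau_{i'}$ do. It also agrees with $\omega$ at $w_{i'}$, where it follows $\tau_i$. By $(\ast)$ for $w_{i'}$, the outcomes differ. We have a high comb. ∎

### A.9 Proof of Lemma 5

Call a class of combs *rich* if it is closed under subcombs and contains combs of every length. The class of all combs is rich.

For a rich class, form the Zariski closure of the set of its pairs of type $t$, for each $t=1,\dots,4$. By the descending chain condition, there is a rich class $\mathcal K$ for which this quadruple of closed sets is minimal. Every rich subclass of $\mathcal K$ then has the same four closures.

Let $\mathcal K'\subseteq\mathcal K$ be rich, and let $O$ be an open set containing a pair of type $t$ from $\mathcal K$. Within a comb, a pair of type $t$ is specified by a set of indices of fixed size: $2$, $4$, $4$ or $5$, respectively. Color each such set according to whether its pair lies in $O$. By Ramsey's theorem, $\mathcal K'$ contains arbitrarily long combs in which all these sets have the same color. So at least one of the following subclasses is rich:

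- the combs of $\mathcal K'$ whose pairs of type $t$ all lie in $O$;
- the combs of $\mathcal K'$ whose pairs of type $t$ all lie outside $O$.

For the second subclass, the closure for type $t$ is disjoint from $O$. For $\mathcal K$ it is not. Hence the second subclass is not rich, and the first is.

Apply this argument successively to $O_1,\dots,O_r$, and take a comb of length $8$ from the last subclass. ∎

### A.10 Proof of Lemma 6

*A $0$-pattern.* Take a comb of length $5$ in $\mathcal K$. Let $h=2$ if it is low and $h=3$ if it is high. Use the context above $v_5$, with $P=T_h^{5,\infty}$. By Definition 5, $(P,P)$ separates the type 3 pair $\pi(1,2,3;5)$. Since $P\circ T_h^{4,5}=T_h^{4,\infty}$, it also separates the type 4 pair $T_h^{4,5}\pi(1,2,3;4)$.

*A long extension.* Let $U$ be a $k$-pattern with $n$ operators and maps $P,R_1,\dots,R_k$. The pairs separated by two given polynomial maps form an open set. By Lemma 5, there is therefore a comb of length $8$ in $\mathcal K$ in which each requirement of Definition 6 holds for *all* pairs of the relevant type. Again let $h=2$ or $h=3$ according to its orientation.

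Let $C$ be the context between $v_5$ and $v_7$ in this comb. Three of its resolutions induce the maps
$$X=T_8^{5,7},\qquad Y=T_6^{5,7},\qquad Z=T_h^{5,7}.$$
On the context $U[C]$, take the resolutions that induce
$$R'_l=R_l\circ X\quad(l\le k),\qquad R'_{k+1}=P\circ Y,\qquad P'=P\circ Z .$$
The following table shows that this is a $(k+1)$-pattern. In it, $l$ and $l'$ are distinct and at most $k$.

| new maps | witness (type) | maps of $C$ | image of the witness (type) | image separated by |
|---|---|---|---|---|
| $(R'_l,R'_{l'})$ | $(x_8^5,x_8^5)$ (1) | $(X,X)$ | $(x_8^7,x_8^7)$ (1) | $(R_l,R_{l'})$ |
| $(R'_{k+1},R'_l)$ | $(x_8^5,x_8^5)$ (1) | $(Y,X)$ | $\pi(5,6,8;7)$ (2) | $(P,R_l)$ |
| $(P',R'_l)$ | $\pi(1,h,8;5)$ (2) | $(Z,X)$ | $\pi(1,h,8;7)$ (2) | $(P,R_l)$ |
| $(P',R'_{k+1})$ | $\pi(1,h,6;5)$ (2) | $(Z,Y)$ | $\pi(1,h,6;7)$ (3) | $(P,P)$ |
| $(P',P')$ | $\pi(1,2,3;5)$ (3) | $(Z,Z)$ | $T_h^{5,7}\pi(1,2,3;5)$ (4) | $(P,P)$ |
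| $(P',P')$ | $T_h^{4,5}\pi(1,2,3;4)$ (4) | $(Z,Z)$ | $T_h^{4,7}\pi(1,2,3;4)$ (4) | $(P,P)$ |

Each image is computed from $T_i^{a,b}(x_i^a)=x_i^b$ and $T_i^{b,c}\circ T_i^{a,b}=T_i^{a,c}$.

*Shortening the extension.* The table has six rows, whatever the value of $k$. It uses the context $C$ only through the images of twelve points, each under one of $X,Y,Z$. We keep these points fixed and replace $C$.

Consider terms whose operators are labeled with three bits, one for each of the three resolutions, together with a new constant $\square$ for the hole. Interpret them in $(K^e)^{12}\times K^2=K^E$ as follows.

- Each of the twelve copies of $K^e$ belongs to one component of one row. On that copy, $\square$ denotes the corresponding component of the witness. A labeled operator acts by its map from Lemma 2, using the bit for $X$, $Y$ or $Z$ as the row prescribes.
- The last two coordinates $(u_0,u_1)$ indicate that the term has no hole and exactly one hole, respectively. They equal $(0,1)$ at $\square$. At an operator they are computed from those of its arguments by
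$$u_0=\prod_iu_0^{(i)},\qquad u_1=\sum_iu_1^{(i)}\prod_{j\ne i}u_0^{(j)}.$$

All these operations have degree at most $\Delta$.

The last column of the table asserts $\binom k2+2k+3\le(k+2)^2$ inequalities between vectors. For each of them, choose a coordinate in which the two sides differ for $C$. The difference in that coordinate is a polynomial on $K^E$ of degree at most $\Delta^n$. Let $Q$ be the product of these differences and of $u_1$. Then $Q$ has degree at most $D=(k+2)^2\Delta^{n+1}$, and it is nonzero at the value of the labeled context $C$.

By Lemma 3, $Q$ is nonzero at the value of a term $C'$ of height at most $L_E(D)$. The factor $u_1$ ensures that $C'$ has exactly one hole. The other factors ensure that, with the three resolutions of $C'$ in place of those of $C$, the new maps still separate the same witnesses. Thus $U[C']$ is a $(k+1)$-pattern. Since arities are at most $\Delta$, the context $C'$ has at most $\Delta^{L_E(D)}$ operators. ∎

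### A.11 Proof of Theorem 4

Suppose that $B$ is unbounded. Lemmas 4 and 5 provide the class $\mathcal K$. Let $E=12e+2=12d+38$, and put
$$g(x)=x+\Delta^{L_E\left((x+2)^2\Delta^{x+1}\right)}.$$
This function is monotone, has level $E+3$, and satisfies $g(x)>x$.

Let $n_0$ be the size of a $0$-pattern, and let $n_k=g^k(n_0)$, so that $n_k\ge k$. By Lemma 6 and induction, for every $k$ there is a $k$-pattern $U$ with at most $n_k$ operators.

Apply Lemma 5 to the first requirement of Definition 6. It gives a single pair $(x,x)$ of type 1 for which $R_1(x),\dots,R_k(x)$ are distinct. The point $x$ is the value of a program under a resolution.

For each $l<l'$, choose a coordinate where $R_l(x)$ and $R_{l'}(x)$ differ. The product of the corresponding coordinates of the maps $R_l-R_{l'}$ is nonzero at $x$ and has degree at most $(n_k+2)^2\Delta^{n_k+1}$. Apply Lemma 3 to this polynomial and to programs labeled with one bit, padding $K^e$ to $K^E$ with zeros. We obtain a program $q$ with at most $g(n_k)-n_k$ operators and a resolution of $q$ whose value also has $k$ distinct images under $R_1,\dots,R_k$.

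By Lemma 2, the program $U[q]$ has at least $k$ outcomes. Its size is at most $n_{k+1}$, so
$$B(n_{k+1})\ge k\qquad\text{for all }k\ge1 .$$

The function $k\mapsto n_{k+2}$ has level $E+4$. It is therefore eventually below $A_m$, where $m=E+5=12d+43$. For large $n$, take $k=\alpha_m(n)-1$. Then $n_{k+2}\le A_m(k)<n$, and hence
$$B(n)\ge B(n_{k+2})\ge k+1=\alpha_m(n).\qquad∎$$
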